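# Design imbalance and the computational cost of affinely weighted penalized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** Beran [4] estimates $p$ unknown $d$-dimensional cell means by penalized least squares (PLS). Each of a fixed number of penalties carries a $d\times d$ weight matrix, chosen by a nonconvex minimization of estimated risk. We ask whether any efficient estimator, of PLS form or not, attains the risk of the best weights. For complete layouts with nominal covariates, the answer turns on the ratio $\rho$ of the largest to the smallest cell count. (a) If $\rho\le(\log p)^{2-\delta}$ and $d$ is at most a power of $\log p$, one semidefinite program of polynomial size attains the oracle risk asymptotically, uniformly over all means, under finite fourth moments. (b) If learning parity with noise is subexponentially hard, no polynomial-time estimator does so in Gaussian five-way layouts where $\rho$, $d$ and the signal energy per cell are at most a certain fixed power of $\log p$. Exhaustive search succeeds on these layouts. (c) Under the corresponding hypothesis for sparse parities, when $\rho$ and the signal energy may reach $p^\epsilon$, the exponent of the running time needed for regret $p^{-\epsilon}$ is unbounded as a function of $d$. The lower bounds come from showing that matrix weights can execute linear circuits on a string stored in the cell counts.

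*Keywords and phrases:* unbalanced design, matrix weights, oracle risk, semidefinite programming, statistical-computational gap.

## 1. Introduction

Our subject is the amount of computation needed to reach the best risk in a class of multivariate shrinkage estimators. The data follow the model

$$Y=CM+E. \tag{1.1}$$

The rows of the unknown $p\times d$ matrix $M$ are the mean responses in the $p$ cells of a layout with $k_0$ covariates. The incidence matrix $C$ assigns each observation to a cell, so $D=C'C$ is the diagonal matrix of cell counts. Every cell is observed, and $\rho\ge2$ denotes an upper bound on the ratio of the largest count to the smallest. The entries of $E$ are independent and identically distributed with mean 0, variance 1 and finite fourth moment $\mu_4$. We speak of the *Gaussian model* when they are normal.

Beran [4] introduced PLS estimators of $M$ whose penalty weights are matrices acting on the responses. He selects the weights by minimizing estimated risk. For fixed $d$, bounded weights and bounded signal energy $p^{-1}|CM|^2$, the resulting risk converges to that of the best candidate. In balanced designs with nominal covariates the minimization has a closed form [3]. In general it is a nonconvex problem in a number of variables proportional to $d^2$.

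Nonconvexity alone does not make the oracle risk hard to reach, because a different estimator might reach it. We therefore allow every estimator and measure its *regret*, the excess of its risk per cell over that of the best candidate. Let the covariates be nominal and fixed in number, and let $a\ge1$ bound the signal energy. The results are as follows.

- In the Gaussian model, exhaustive search has regret $O(d^2\log(\rho apd)/p)$ and takes time $(\rho apd)^{O(d^2)}$. This benchmark (Theorem 6.1) is a routine consequence of known aggregation theory.
- If $\rho\le(\log p)^{2-\delta}$ and $d$ is polylogarithmic in $p$, a convex program of polynomial size has regret tending to zero (Theorem 6.2). It needs no bound on weights or means and no normality. The theorem also covers ordinal covariates, under a mild spectral condition.
- In Gaussian five-way layouts, an estimator with small regret solves the problem of learning parity with noise (Theorem 6.3). If that problem is subexponentially hard, every polynomial-time estimator has regret above 1 on some designs with $\rho$, $d$ and $a$ polylogarithmic.
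- If sparse parities are hard, then for $\rho,a\le p^\epsilon$ no exponent of the running time yields regret $p^{-\epsilon}$ for every fixed $d$.

Thus, conditionally, the passage from tractable to intractable occurs at an imbalance that is a power of $\log p$, while the statistical cost of that imbalance is negligible. Section 7 treats overlapping penalties, where the gap becomes multiplicative, and lists what remains open.

## 2. Candidate penalized least squares estimators

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Fix positive semidefinite $p\times p$ *penalty matrices* $Q_1,\dots,Q_q$. For positive semidefinite $d\times d$ *affine weights* $N=(N_s)$, put

$$\hat M(N)=\operatorname*{argmin}_M\Big\{|Y-CM|^2+\sum_s|Q_s^{1/2}MN_s^{1/2}|^2\Big\},\qquad Q(N)=\sum_sN_s\otimes Q_s. \tag{2.1}$$

The target is $\eta=\operatorname{vec}(CM)$, and the candidates are $\hat\eta(N)=\operatorname{vec}(C\hat M(N))$.

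Until Section 7, the $Q_s$ have mutually orthogonal ranges. The tensor-product penalties of [4] all have this property. Let $\kappa$ be the largest ratio of two nonzero eigenvalues of the same $Q_s$.

For *nominal* covariates, $s$ runs over the $q=2^{k_0}$ sets of covariates and $Q_s$ is the MANOVA projection $P_s$. This is the Kronecker product of the centering projections for the covariates in $s$ and the averaging projections for the others. Here $\kappa=1$. Given subspaces $V_s\subset R^d$, consider the *submodel*

$$\mathcal M=\sum_sV_s\otimes\operatorname{range}(P_s). \tag{2.2}$$

If $N_s$ is $c$ times the projection onto $V_s^\perp$ and $c\to\infty$, then $\hat\eta(N)$ tends to the least squares fit in $\mathcal M$.

Earlier work concerns mainly the statistical cost of tuning. Kneip [14] and Bellec and Yang [2] treat one scalar weight, and the latter attain the oracle by a convex program. Closed-form matrix shrinkage in balanced problems is due to Efron and Morris [9], Beran [3] and Matsuda [17]. Solnon, Arlot and Bach [20] and Kwon [15] tune a matrix weight, and Brown, Mukherjee and Weinstein [8] tune scalar weights in unbalanced two-way layouts. On the computational side, Sharma [19] shows that several tuning criteria are hard to optimize, which does not exclude other estimators. Lower bounds against all polynomial-time procedures are known for sparse problems (Berthet and Rigollet [5], Ma and Wu [16], Zhang, Wainwright and Jordan [22]). We know of no earlier bound of this kind for a fixed number of quadratic penalties.

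Our reduction follows the plan of Kearns and Valiant [12], which is to embed a cryptographic function in the class of competitors. The representation of a circuit by a linear system goes back to Schützenberger [18], and Section 7.1 adapts the clock construction of Feynman and Kitaev [13].

## 3. Loss, regret, and running time

The risk of an estimator is $R(\hat\eta,\eta)=p^{-1}\mathrm E|\hat\eta-\eta|^2$, so least squares has risk $d$. We call $pR$ the *total risk*. The *regret* is

$$\operatorname{Reg}_a(\hat\eta)=\sup_{|\eta|^2\le ap}\Big\{R(\hat\eta,\eta)-\inf_NR(\hat\eta(N),\eta)\Big\}, \tag{3.1}$$

where the infimum is over all weights and $a=\infty$ is allowed.

Pass to the sufficient statistic $z=\operatorname{vec}(D^{-1/2}C'Y)=\xi+e$, where $\xi=\operatorname{vec}(D^{1/2}M)$ and $e$ has mean zero and identity covariance. Estimating $\eta$ is isometric to estimating $\xi$. Let $n_*$ be the largest count, and let $p\times p$ matrices act on $R^{pd}$ through $I_d\otimes\cdot$. Define

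$$\Omega=D/n_*,\qquad\Delta=I-\Omega,\qquad G=(I+Q(N)/n_*)^{-1}.$$

The candidate estimates $\xi$ by $S(N)z$, where $S(N)=\Omega^{1/2}(G^{-1}-\Delta)^{-1}\Omega^{1/2}$ has spectrum in $[0,1]$. Since $\|G\Delta\|\le1-1/\rho$, we have $\|(I-G\Delta)^{-1}\|\le\rho$. Direct calculation gives

$$W(N):=I-S(N)=\Omega^{1/2}(I-G\Delta)^{-1}(I-G)\Omega^{-1/2}. \tag{3.2}$$

For two sets of weights, the resolvent identity gives

$$\|S(N)-S(\tilde N)\|\le\|(I-G\Delta)^{-1}(G-\tilde G)(I-\Delta\tilde G)^{-1}\|\le\rho^2\|G-\tilde G\|. \tag{3.3}$$

An estimator *runs in time* $\mathcal T$ if a randomized algorithm computes it in $\mathcal T$ steps from the counts, the penalties and the binary digits of $Y$. Our reductions perform real arithmetic and sample continuous laws to polynomially many digits. The resulting errors are exponentially small and are not displayed.

In the *parity problem*, a test receives $p_1$ pairs $(x_i,b_i)$, with the $x_i$ independent and uniform on $\{\pm1\}^m$. Under the null hypothesis the labels $b_i$ are independent uniform signs. Under the alternative, a secret $J\subset\{1,\dots,m\}$ is drawn once, and $b_i$ equals

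$$\chi_J(x_i)=\prod_{j\in J}x_{ij}$$

with its sign reversed independently with probability $1/4$. The *advantage* of a test is the difference between its two acceptance probabilities. We use two standard, unproved hypotheses (compare [6]).

**(H1)** There is $\theta\in(0,1)$ such that, for a uniformly random subset $J$, no test running in time $2^{m^\theta}$ has advantage at least $2^{-m^\theta}$ for all large $m$.

**(H2)** For every $c$ there is $k$ such that, for a uniformly random $k$-subset $J$, no test running in time $m^c$ has advantage at least $m^{-c}$ for all large $m$.

The best algorithms known to us take time $2^{\Theta(m/\log m)}$ in the first case [7] and $m^{\Theta(k)}$ in the second [21].

## 4. A convex class of estimators

Fix $0<\epsilon\le1$ and set

$$\zeta=\frac{\epsilon}{12\rho^{3/2}},\qquad\ell=\Big\lceil\tfrac12\sqrt\rho\,\log(4\sqrt\rho/\epsilon)\Big\rceil. \tag{4.1}$$

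Round each nonzero eigenvalue of $Q_s$ up to the nearest number of the form $\|Q_s\|(1+\zeta)^{-j}$. Let $\Pi_1,\dots,\Pi_\nu$ consist of the eigenprojections for the nonzero eigenvalues of the rounded penalties, together with the projection onto their common null space. Then

$$\nu\le1+q(1+2\zeta^{-1}\log\kappa).$$

Let $\mathcal W$ be the linear span of the matrices

$$A\otimes\Omega^{1/2}\Pi_{j_0}\Delta\Pi_{j_1}\cdots\Delta\Pi_{j_i}\Omega^{-1/2},\qquad A\in R^{d\times d},\quad0\le i\le\ell. \tag{4.2}$$

Its dimension is at most $d^2(\nu+1)^{\ell+1}$. The *convex estimator* $\hat\eta_{cvx}$ estimates $\xi$ by $z-\hat Wz$, where $\hat W$ minimizes, to within 1, the estimated risk

$$|Wz|^2-2\operatorname{tr}W\qquad\text{over }W\in\mathcal W,\ \|W\|\le2. \tag{4.3}$$

This is a semidefinite program. For nominal covariates its coefficients are rational once it is written in terms of cell means. The ellipsoid method [11] then solves it in time polynomial in $\dim\mathcal W$ and the input length. For other penalties we regard the $\Pi_j$ as given.

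The next lemma uses classical Chebyshev acceleration. Its error is relative to the residual, which is why no bound on the signal will be needed.

**Lemma 4.1.** *For every $N$ there is $\tilde W\in\mathcal W$ with $\tilde W=(I+\mathcal E)W(N)$ and $\|\mathcal E\|\le\epsilon$.*

*Proof.* Define $\tilde G$ like $G$, with the rounded penalties. Then $\tilde G=\sum_jA_j\otimes\Pi_j$ for some matrices $A_j$. The matrices $G$ and $\tilde G$ commute. Comparing their eigenvalues gives $\|G-\tilde G\|\le\zeta$ and $I-\tilde G=(I+F)(I-G)$ with $\|F\|\le\zeta$.

Let $\psi$ be the degree $\ell$ Chebyshev polynomial of the interval $[0,1-1/\rho]$, scaled so that $\psi(1)=1$. On that interval,

$$|\psi|\le2e^{-2\ell/\sqrt\rho}\le\epsilon/(2\sqrt\rho).$$

Define the degree $\ell$ polynomial $\phi$ by $(1-x)\phi(x)=1-x\psi(x)$. The matrix

$$Z=\tilde G\Delta\,\psi(\tilde G\Delta)=\tilde G^{1/2}\psi(\tilde G^{1/2}\Delta\tilde G^{1/2})\tilde G^{1/2}\Delta$$

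has norm at most $\epsilon/(2\sqrt\rho)$. Hence $\phi(\tilde G\Delta)=(I-Z)(I-\tilde G\Delta)^{-1}$ has norm at most $2\rho$.

Put $\tilde W=\Omega^{1/2}\phi(\tilde G\Delta)(I-\tilde G)\Omega^{-1/2}$. Expanding the products shows that $\tilde W\in\mathcal W$. By (3.2), $\tilde W=(I+\mathcal E)W(N)$ with

$$I+\mathcal E=\Omega^{1/2}\phi(\tilde G\Delta)(I+F)(I-G\Delta)\Omega^{-1/2}.$$

Now $(I+F)(I-G\Delta)$ is within $3\zeta$ of $I-\tilde G\Delta$. Therefore $\|\mathcal E\|\le\sqrt\rho\,(\|Z\|+6\rho\zeta)\le\epsilon$. □

## 5. Constructing hard designs

### 5.1. Storing a string in the cell counts

Consider five nominal covariates, with cells

$$(i,\alpha_1,\alpha_2,\beta,\gamma)\in\{1,\dots,p_1\}\times Z_L\times Z_L\times\{\pm1\}\times\{\pm1\}.$$

Thus $p=4L^2p_1$. The cells with a given $i$ form a *block*. Each block stores its own string $\lambda\in\{\pm1\}^{Z_L}$. Its $2L$ *heavy* cells are

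$$f_t=(t,t,+1,+1),\qquad h_t=(t,t+1,-1,\lambda_t),\qquad t\in Z_L. \tag{5.1}$$

Heavy cells are observed $\rho$ times and all other cells once.

Regard $f_t,h_t$ as an orthonormal basis of $R^{2L}$, and define three symmetric involutions:

$$\sigma_1:f_t\leftrightarrow h_t,\qquad\sigma_2:h_t\leftrightarrow f_{t+1},\qquad\sigma_3:f_t\leftrightarrow\lambda_th_t. \tag{5.2}$$

Then $T=\sigma_2\sigma_1$ shifts the $f_t$ forward and the $h_t$ backward. The operator $X=\sigma_3\sigma_1$ multiplies $f_t$ and $h_t$ by $\lambda_t$.

With $v$ ranging over the functions on $Z_L$, define six spaces of functions on a block:

$$\mathcal U_1^+=\{v(\alpha_1)\},\quad\mathcal U_2^+=\{v(\alpha_2)\},\quad\mathcal U_3^+=\{\gamma v(\alpha_1)\},\qquad\mathcal U_l^-=\beta\,\mathcal U_l^+.$$

They do not depend on $\lambda$, and they have two properties that are immediate from the definitions.

- Each $R^{p_1}\otimes\mathcal U_l^\pm$ is a sum of ranges of MANOVA projections.
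- Restriction to the heavy cells maps $\mathcal U_l^+\oplus\mathcal U_l^-$ bijectively onto $R^{2L}$ and divides norms by $\sqrt{2L}$. It carries $\mathcal U_l^\pm$ to the $\pm1$ eigenspace of $\sigma_l$.

### 5.2. Circuits as submodels

A *circuit with $g$ lines* consists of real $g\times g$ matrices $B_0,B_1,B_2$ of norm at most 2, with a designated input line and output line. On a string $\lambda$ it defines the operator

$$\mathcal G=B_0\otimes I+B_1\otimes T+B_2\otimes X \tag{5.3}$$

on $(R^{2L})^g$. When $\mathcal G$ is invertible, the *value* $\Phi$ of the circuit is the $2L\times2L$ block of $\mathcal G^{-1}$ leading from the input line to the output line.

**Lemma 5.1.** *Given a circuit with $g$ lines and $0<\tau\le1$, there is a submodel $\mathcal M$ of the form (2.2), with $3g+1$ responses and dimension at most $6gLp_1$, that has the following property. Consider a block whose string satisfies $\|\mathcal G^{-1}\|\le\Lambda$, where $\Lambda\ge1$. For every $y\in(R^{2L})^{3g}$, the submodel contains an array that*

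- *vanishes outside the block and has norm at most $50\Lambda\sqrt L\,|y|$;*
- *equals $y$ on the heavy cells of the first $3g$ responses;*
- *equals $\tau Oy$ on the heavy cells of the last response.*

*Here $O$ is linear and $\|O\|\le3\Lambda$. If $y$ equals $v$ on the input line among the first $g$ responses and is zero elsewhere, then $Oy=\Phi v$.*

*Proof.* In each block, take free parameters $\varphi^{l,\pm}\in(\mathcal U_l^\pm)^g$ for $l=1,2,3$. Put $w^l=\varphi^{l,+}+\varphi^{l,-}$ and $\tilde w^l=\varphi^{l,+}-\varphi^{l,-}$. Let $\mathcal M$ consist of the arrays whose responses are

$$\big(B_0w^1+B_1\tilde w^2+B_2\tilde w^3,\quad w^2-\tilde w^1,\quad w^3-\tilde w^1,\quad\tau w^1_{\rm out}\big). \tag{5.4}$$

Each component of $\varphi^{l,\pm}$ enters (5.4) through a fixed vector of $3g+1$ coefficients. Hence $\mathcal M$ is a sum of spaces $V\otimes R^{p_1}\otimes\mathcal U_l^\pm$, and so has the form (2.2). There are $6gL$ parameters per block.

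On the heavy cells, the $w^l$ are arbitrary and $\tilde w^l=\sigma_lw^l$. Equating the first three groups in (5.4) to $y=(y^1,y^2,y^3)$ on those cells gives

$$w^2=y^2+\sigma_1w^1,\qquad w^3=y^3+\sigma_1w^1,\qquad\mathcal Gw^1=y^1-B_1\sigma_2y^2-B_2\sigma_3y^3.$$

The solution has $|w^1|\le3\Lambda|y|$ and $|(w^1,w^2,w^3)|\le7\Lambda|y|$ on the heavy cells. Put $Oy=w^1_{\rm out}$. Passing to the whole block multiplies norms by $\sqrt{2L}$, and forming (5.4) multiplies them by at most 5. □

### 5.3. A circuit for parity

Let $m\ge2$ and $L=4800m^3$. Let $u$ be the constant unit vector in $R^{2L}$. The circuit below uses three complex lines per element of the secret, whatever the size of $m$. It finds the bit $x_j$ by tuning a filter to frequency $j$.

**Lemma 5.2.** *There is a polynomial-time encoding $x\mapsto\lambda(x)$ of $\{\pm1\}^m$ with the following property. For every $k\le m$ and every $J$ with $|J|\le k$, some circuit with $6k+2$ lines satisfies, on every string $\lambda(x)$,*

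$$|\Phi u-\chi_J(x)u|\le1/4,\qquad\|\mathcal G^{-1}\|\le\Lambda:=10^8m^9. \tag{5.5}$$

*Proof.* *The encoding.* Put $\omega=\exp(2\pi\sqrt{-1}/L)$ and

$$\varphi_t=m^{-1}\sum_{j:\,x_j=1}\cos(2\pi jt/L)\in[-1,1].$$

For $1\le j\le m$, the coefficient $\hat\varphi_j=L^{-1}\sum_t\varphi_t\omega^{-jt}$ equals $1/(2m)$ if $x_j=1$ and 0 otherwise.

Choose the signs $\lambda_t$ greedily, as in sigma-delta quantization, so that every partial sum of $\lambda_t-\varphi_t$ lies in $[-2,2]$. Exact arithmetic would give $[-1,1]$, so computing $\varphi_t$ to within $1/L$ suffices. Summation by parts gives $|\hat\lambda_j-\hat\varphi_j|\le(2+4\pi m)/L\le1/(320m^2)$. Consequently,

$$\big|8m^2|\hat\lambda_j|^2-1-x_j\big|\le1/(20m). \tag{5.6}$$

*One gate.* Allow complex coefficients for the moment. Put $\vartheta=1/(260m^3L)$ and

$$F_j=\vartheta\big(I-(1-\vartheta)\omega^{-j}T\big)^{-1}.$$

Let $\Pi_j$ now denote the eigenprojection of the unitary operator $T$ for the eigenvalue $\omega^j$. Then $\|F_j\|\le1$. Also $\|F_j-\Pi_j\|\le\vartheta L/2$, because $|1-(1-\vartheta)\omega^n|\ge2/L$ whenever $\omega^n\ne1$.

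On each of the two cycles, $\Pi_0$ and $\Pi_j$ have rank one, so $\Pi_0X\Pi_jX\Pi_0=|\hat\lambda_j|^2\Pi_0$. Define

$$\Phi_j=F_0(8m^2XF_jX-I)F_0.$$

Replacing $F_0,F_j$ by $\Pi_0,\Pi_j$ changes $\Phi_j$ by at most $13m^2\vartheta L=1/(20m)$. With (5.6),

$$\|\Phi_j-x_j\Pi_0\|\le1/(10m). \tag{5.7}$$

Given an incoming line $v$, the gate consists of three lines:

$$\begin{aligned}(I-(1-\vartheta)T)w_1-\vartheta v&=y_1,\\(I-(1-\vartheta)\omega^{-j}T)w_2-\vartheta Xw_1&=y_2,\\(I-(1-\vartheta)T)w_3-\vartheta(8m^2Xw_2-w_1)&=y_3.\end{aligned}$$

Solving in order shows that $w_3$ equals $\Phi_jv$ plus a term of norm at most $9m^2\vartheta^{-1}(|y_1|+|y_2|+|y_3|)$. It also shows that $|w_1|$ and $|w_2|$ are at most $|v|+\vartheta^{-1}(|y_1|+|y_2|)$.

*The circuit.* Start with the input line $w_0=y_0$ and chain the gates for $j\in J$. Add idle lines $w=y$ to reach $3k+1$ lines. The coefficient matrices have norm at most 2, and the value is the product of the $\Phi_j$. By (5.7), every partial product has norm at most 2, and

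$$|\Phi u-\chi_J(x)u|\le e^{1/10}-1<1/4.$$

Every line of the solution is therefore bounded by $19m^2\vartheta^{-1}$ times the sum of the norms of all right-hand sides. Hence $\|\mathcal G^{-1}\|\le19(3k+1)m^2/\vartheta\le10^8m^9$.

Finally, split each line into its real and imaginary parts. This doubles the number of lines and preserves operator norms. It replaces $\Phi$ by its real part, which preserves (5.5). □

## 6. Regret theory

The first theorem shows what unlimited computation achieves.

**Theorem 6.1.** *Assume the Gaussian model, let $a<\infty$, and put $H=14\rho^2\kappa pd(a+d)$. A convex quadratic program in at most $H^{qd^2}$ variables yields an estimator with*

$$\operatorname{Reg}_a\le p^{-1}(1+60qd^2\log H). \tag{6.1}$$

*Proof.* We use Theorem 2.1 of Bellec [1]. For $z\sim N(\xi,I)$ and $n\ge2$ matrices $S_j$ of norm at most 1, it gives a convex combination of the $S_jz$, found by quadratic programming, whose total risk is at most $\min_j\mathrm E|S_jz-\xi|^2+60\log n$.

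Parametrize the weights by $A_s=(I+\|Q_s\|N_s/n_*)^{-1}$, so that $0\prec A_s\preceq I$. On an eigenspace of $Q_s$ with eigenvalue $t\|Q_s\|>0$, the matrix $G$ acts as $A_s(tI+(1-t)A_s)^{-1}$. By the resolvent identity, this is Lipschitz in $A_s$ with constant $1/t\le\kappa$.

Put $\zeta_0=7d/H$. The matrices $0\prec A\preceq I$ with entries in $(\zeta_0/3d)Z$ form a $\zeta_0$-net of all such matrices, of size at most $H^{d^2}$. To see this, round the entries of $(1-\zeta_0)A+\zeta_0I/2$. By (3.3), moving every $A_s$ to the net changes $S(N)$ by at most $\rho^2\kappa\zeta_0$. It changes the total risk by at most $2\rho^2\kappa\zeta_0p(a+d)=1$. Aggregate the resulting candidates. □

**Theorem 6.2.** *Under the assumptions of Section 1, for every complete design and all penalties with mutually orthogonal ranges,*

$$\operatorname{Reg}_\infty(\hat\eta_{cvx})\le d\Big\{5\epsilon+20\sqrt{\mu_4\,d\,(\nu+1)^{\ell+1}/p}\Big\}. \tag{6.2}$$

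*Proof.* Write $n=pd$. Since $N=0$ has total risk $n$, it suffices to compete with a candidate of total risk $\mathcal R\le n$. For this candidate,

$$\mathrm E|W(N)z|^2=|W(N)\xi|^2+|W(N)|^2\le2n.$$

The matrix $\tilde W$ of Lemma 4.1 is feasible in (4.3). By Minkowski's inequality, $z-\tilde Wz$ has total risk at most $(\sqrt{\mathcal R}+\epsilon\sqrt{2n})^2\le\mathcal R+5\epsilon n$.

Define the centered linear functional $\Gamma(W)=e'Wz-\operatorname{tr}W$. Then

$$|z-Wz-\xi|^2=|e|^2+\big(|Wz|^2-2\operatorname{tr}W\big)-2\Gamma(W).$$

Hence the total risk of $\hat\eta_{cvx}$ is at most $\mathcal R+5\epsilon n+1+2\mathrm E|\Gamma(\hat W)|$.

Equip $\mathcal W$ with the Euclidean norm $|W|_\xi^2=|W\xi|^2+|W|^2$. The vector $e$ is the image of $\operatorname{vec}E$ under a matrix with orthonormal rows. The variance formula for quadratic forms in independent variables gives $\operatorname{Var}(e'We)\le(\mu_4+1)|W|^2$. Thus $\mathrm E\Gamma(W)^2\le4\mu_4|W|_\xi^2$. Summing over an orthonormal basis, the dual norm of $\Gamma$ has second moment at most $4\mu_4\dim\mathcal W$.

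Comparison with $W=0$ in (4.3) gives $|\hat Wz|^2\le2\operatorname{tr}\hat W+1\le5n$. Therefore $|\hat W\xi|\le\sqrt{5n}+2|e|$ and $\mathrm E|\hat W|_\xi^2\le22n$. By Cauchy–Schwarz,

$$1+2\mathrm E|\Gamma(\hat W)|\le20\sqrt{\mu_4n\dim\mathcal W}.$$

Dividing by $p$ gives (6.2). □

The size of the convex program grows exponentially with $\sqrt\rho$. The next theorem shows that, under (H1), a superpolynomial dependence on $\rho$ cannot be avoided by any estimator.

**Theorem 6.3.** *There is an absolute constant $c_0$ with the following property. Let $m\ge2$, $1\le k\le m$, $r\ge1$, $p_1\ge2$ and $L=4800m^3$. Consider the Gaussian model on complete $p_1\times L\times L\times2\times2$ layouts with nominal covariates, cell counts at most $m^{c_0}$, and $d=r(18k+7)$.*

*Suppose an estimator runs in time $\mathcal T$ and satisfies, on all these designs,*

$$\operatorname{Reg}_a\le rm^{-c_0},\qquad a=rm^{c_0}. \tag{6.9}$$

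*Then the parity problem with $p_1$ samples, and any efficiently sampled secret of size at most $k$, has a test with advantage at least $m^{-c_0}/r$ and running time $(\mathcal Tpdm)^{O(1)}$.*

*Proof.* First suppose that each $x_i$ comes with $r$ labels. Under the null they are all independent and uniform. Under the alternative they come from $r$ independent secrets. We build a regression problem from these samples, without using the secrets, and measure the loss of the estimator on it.

*The simulated problem.* With $\Lambda$ as in (5.5), set

$$g=6k+2,\quad n_0=6gL,\quad K^2=10^4n_0,\quad\tau^{-2}=9000\Lambda^2n_0K^2,\quad\rho=\lceil2.5\cdot10^6L\Lambda^2\tau^{-2}\rceil.$$

All of $n_0,K,\tau^{-1},\rho$ are bounded by fixed powers of $m$. Store $\lambda(x_i)$ in block $i$, as in (5.1). Divide the responses into $r$ groups of $3g+1$, one group for each label.

We specify $\xi$ for one block and one group, whose label is $b$. On the cells observed once, $\xi=0$. On the heavy cells of the last response, $\xi=bu/4$. On the heavy cells of the first $3g$ responses, $\xi$ equals

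$$y=y^0+u_{\rm in}/(8\tau).$$

Here $u_{\rm in}$ is $u$ placed on the input line. The $n_0$ coordinates of $y^0$ are independent, with density $K^{-1}\cos^2(\pi x/2K)$ on $[-K,K]$, and are drawn afresh for each block and group. Since $|y|\le1/\tau$, we always have $|\eta|^2\le a_0p$ with $a_0=r\tau^{-2}$.

Simulate $Y$, run the estimator, and project its output onto the ball of squared radius $a_0p$. Projection does not increase the loss. The resulting total loss $\mathcal L$ lies in $[0,4a_0p]$. We can compute it because we know $\eta$.

*The null hypothesis.* Given the design, the labels and the coordinates of the vectors $y^0$ are independent, so their Bayes risks add. The density of a coordinate of $y^0$ has Fisher information $\pi^2/K^2$. By the van Trees inequality [10], its Bayes risk is at least $(1+\pi^2/K^2)^{-1}$. These coordinates contribute at least $n_0-0.001$ per block and group.

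The Bayes risk for $b/4$, observed as $w\sim N(b/4,1)$, is

$$\tfrac1{16}\big(1-\mathrm E\tanh^2(w/4)\big)\ge\tfrac1{16}\big(1-\tfrac{17}{256}\big)>0.058.$$

Thus every estimator has

$$\mathrm E\mathcal L\ge rp_1(n_0+0.057). \tag{6.10}$$

*The alternative.* For each group, apply Lemma 5.1 to the circuit that Lemma 5.2 gives for its secret. The direct sum of these submodels has the form (2.2), so its least squares fit is a limit of candidates. The total risk of this fit is its dimension, at most $rp_1n_0$, plus the squared distance from $\xi$ to the submodel in the coordinates $D^{1/2}M$.

In each block and group, use the array that Lemma 5.1 provides for $y/\sqrt\rho$. In the coordinates $D^{1/2}M$, it matches $\xi$ on the heavy cells of the first $3g$ responses. Its squared error on the cells observed once is at most $2500\Lambda^2L|y|^2/\rho\le0.001$. Writing $\chi=\chi_J(x_i)$, its error on the heavy cells of the last response is

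$$\tfrac14bu-\tau Oy=\tfrac14\big(b-\tfrac12\chi\big)u+\tfrac18(\chi u-\Phi u)-\tau Oy^0.$$

Given $x_i$ and $J$, the middle term is fixed, and the other two are independent with mean zero. The expected squared norm is therefore at most

$$\tfrac3{64}+\tfrac1{1024}+9\tau^2\Lambda^2n_0K^2<0.049.$$

Hence the expected oracle total risk is at most $rp_1(n_0+0.05)$.

Choose $c_0$ so large that $\rho\le m^{c_0}$, $\tau^{-2}\le m^{c_0}$ and $4L^2m^{-c_0}\le0.002$. Applying (6.9) conditionally on the design and on $\eta$ gives

$$\mathrm E\mathcal L\le rp_1(n_0+0.052). \tag{6.11}$$

*The test.* Accept with probability $\mathcal L/(4a_0p)$. By (6.10) and (6.11), the advantage is at least $\tau^2/(3200L^2)$. This is at least $m^{-c_0}$ when $c_0$ is large.

It remains to pass from $r$ labels to one, which the usual hybrid argument does. Choose a group uniformly and give it the challenge labels. Give earlier groups labels generated from fresh secrets, and later groups uniform labels. The differences of acceptance probabilities telescope, so the advantage is divided by $r$. □

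**Corollary 6.4.** *Consider complete layouts with a fixed number of nominal covariates.*

*(a) For all $A>0$ and $0<\delta<2$, there is a polynomial-time estimator with $\operatorname{Reg}_\infty\to0$ as $p\to\infty$, uniformly over designs with $\rho\le(\log p)^{2-\delta}$ and $d\le(\log p)^A$.*

*(b) Assume (H1). There is $A$ such that no polynomial-time estimator has $\operatorname{Reg}_a\le1$ for all large $p$ on all Gaussian five-way layouts with cell counts, $d$ and $a$ at most $(\log p)^A$.*

*(c) Assume (H2). For all $\epsilon,c>0$ there is a fixed $d$ such that no estimator running in time $p^c$ has $\operatorname{Reg}_a\le p^{-\epsilon}$ for all large $p$ on all Gaussian five-way layouts with cell counts and $a$ at most $p^\epsilon$.*

*Proof.* For (a), take $\epsilon=(\log p)^{-A-1}$ in Theorem 6.2. Then $\ell=O((\log p)^{1-\delta/2}\log\log p)$ and $\log(\nu+1)=O(\log\log p)$. Hence $(\nu+1)^{\ell+1}=p^{o(1)}$.

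For (b), take $k=m$, $r=\lceil m^{c_0}\rceil$ and $p_1=2^{\lceil m^{\theta/2}\rceil}$ in Theorem 6.3. The counts, $d$ and $a$ are at most a fixed power of $\log p$. A polynomial-time estimator with regret at most 1 would give a test with inverse polynomial advantage and running time $2^{O(m^{\theta/2})}$. This contradicts (H1).

For (c), take $r=1$ and $p_1=m^{\lceil c_0/\epsilon\rceil}$. The test has advantage $m^{-c_0}$ and, for large $m$, running time $m^{c'}$, where $c'$ does not depend on $k$. Choose $k$ by (H2) and put $d=18k+7$. □

By Theorem 6.1, the obstacles in (b) and (c) are purely computational. On the designs in (b), exhaustive search has regret $(\log p)^{O(1)}/p$. On those in (c), it has regret $O(\log p/p)$ and takes time $p^{O(d^2)}$.

The proof of (a) uses only that $q$ is fixed and $\log\kappa$ is polylogarithmic in $p$. It therefore covers tensor-product penalties for ordinal covariates under that condition. It also shows that for $d\le p^{1-\delta}$ the regret is $o(d)$, a vanishing fraction of the least squares risk.

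## 7. Extensions

### 7.1. Overlapping penalties

The gap in Theorem 6.3 is additive. The oracle spends most of its risk on the responses that carry the circuit. Definition (2.1) also permits penalties with overlapping ranges. For these, the gap is multiplicative, even with a balanced design and bounded signal energy.

**Theorem 7.1.** *Let $m$ be large and $p_1\le2^m$. Consider the Gaussian model with $p=2mp_1$ cells, one observation per cell, $d=2m+1$, and seven penalty matrices that are orthogonal projections. Suppose an estimator runs in time $\mathcal T$ and, for all such penalties, has risk at most $1/(32m^3)$ whenever*

$$|\eta|^2\le p\qquad\text{and}\qquad\inf_NR(\hat\eta(N),\eta)\le1/p.$$

*Then the parity problem with $p_1$ samples has a test with advantage at least $1/10$ and running time $(\mathcal Tp)^{O(1)}$.*

*Proof.* Use only the cells $f_t,h_t$ of Section 5.1, with $L=m$ and $\lambda=x_i$ in block $i$. Let the $\sigma_l$ act blockwise. Let $u$ now be the unit vector that is constant on the cells $f_0$ and zero elsewhere. The penalties are $I-uu'$ and the six projections $(I\pm\sigma_l)/2$.

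Given $J$, choose $l_1,\dots,l_{2m}$ as follows. For each position $t=0,\dots,m-1$ of the string, put $l_{2t+1}=3$ if that position belongs to $J$, and $l_{2t+1}=1$ otherwise. Put $l_{2t+2}=2$. Then $\sigma_{l_{2m}}\cdots\sigma_{l_1}$ maps $f_0$ to $\chi_J(x_i)f_0$ in block $i$.

Write the columns of $M$ as $\tau w_0,\dots,\tau w_{2m-1},w_{2m}$. Each of the constraints

$$(I-uu')w_0=0,\qquad(I+\sigma_{l_j})(w_j-w_{j-1})=0,\qquad(I-\sigma_{l_j})(w_j+w_{j-1})=0$$

says that one penalty with a rank-one weight vanishes. Together they say that $w_0$ is a multiple of $u$ and $w_j=\sigma_{l_j}w_{j-1}$. Sending the weights to infinity gives least squares on a line. As $\tau\to0$, this line tends to the span of the array $M_J$ that equals $\chi_J(x_i)/m$ at cell $f_0$ of block $i$ in the last response, and is zero elsewhere. So at $M_J$ the oracle total risk is at most 1.

To simulate data from the labels, we use a change of distribution in the manner of Ma and Wu [16]. Let $\bar\phi$ be the average of the $N(1/m,1)$ and $N(-1/m,1)$ densities. Let $h(z)$ be $2\tanh(z/m)$ clipped to $[-1,1]$. Draw the observation $z_i$ at the distinguished cell of block $i$ from the density $\bar\phi\,(1+b_ih)$. Fill all other entries with standard normal noise.

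Under the alternative, $z_i$ has density $\bar\phi\,(1+\chi_J(x_i)h/2)$. This equals the $N(\chi_J(x_i)/m,1)$ density on $|z|\le m/2$. The simulated data are therefore within total variation distance $p_1e^{-\Omega(m^2)}=o(1)$ of the model with mean $M_J$.

Clip the estimate at each distinguished cell to $[-1/m,1/m]$, call it $\hat\xi_i$, and set

$$\Psi=\frac m{p_1}\sum_i\hat\xi_ib_i\in[-1,1].$$

Under the alternative, $\mathrm Eb_i\chi_J(x_i)=1/2$ and the total risk at $M_J$ is at most $p_1/(16m^2)$. Cauchy–Schwarz gives $\mathrm E\Psi\ge1/2-1/4-o(1)$. Under the null, the conditional mean of $b_i$ given the data is $h(z_i)$, so $\mathrm E\Psi\le\mathrm E|h(z_1)|\le4/m$. Accept with probability $(1+\Psi)/2$. □

Under (H1), take $p_1=2^{\lceil m^{\theta/2}\rceil}$. Then $d$ is polylogarithmic and the oracle risk is at most $1/p$. Yet for every polynomial-time estimator there are such problems, with $p$ arbitrarily large, on which its risk exceeds a fixed negative power of $\log p$. Aggregating the $2^m$ lines by [1] achieves risk $O(m/p)$ at the means $M_J$.

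### 7.2. Open questions

The exponent $A$ in Corollary 6.4(b) is far larger than the exponent 2 in part (a), and we have not determined the critical power of $\log p$. We have also not decided the corresponding question for two, three or four covariates. Finally, the hard means for MANOVA penalties have growing signal energy, and the two risks there differ additively. Whether polynomial time can lose a constant factor for those penalties remains open.
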